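\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}

\title{A Truthful Mechanism for Mutual Fairness and a Sharp Cost Threshold
for Sharing Submodular Data without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative learning pays its participants in kind: each receives a possibly
degraded copy of the joint model. Filter, M\"oller and \"Oz\c{c}ep showed that
mutual fairness determines these rewards when the data already exist. We ask
whether it can also get the data collected when collection is costly and costs
are private. We assume a common, publicly known, monotone value function and
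utilities equal to model value minus cost. We prove that their rule has exactly
one deterministic, truthful, individually rational and mutually fair extension,
up to ties. We then show that this extension reaches the worst-case limit of
collaboration without money. Suppose that some plan of value $V$ costs each of
$n$ players at most $\gamma V/H_n$, where $H_n$ is the harmonic number and
$\gamma<1$. For submodular values, the mechanism produces value at least
$(1-\gamma)V$ if costs are subadditive, and at least $(1-\gamma)^2V/4$ for all
monotone costs. In contrast, there are additive instances with $\gamma=1+o(1)$
on which every mechanism collects nothing with high probability, even if it is
unfair, randomized, and knows the distribution of the costs.
\end{abstract}

\section{Introduction}

Institutions that train a model together often cannot pay one another. They can,
however, copy the model at no cost and decide how good a copy each participant
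receives \cite{sim}. Filter, M\"oller and \"Oz\c{c}ep \cite{filter} proposed to
make this decision by the axiom of Balanced Reciprocity: what player $i$ gains
from the presence of $j$ must equal what $j$ gains from the presence of $i$.
They showed that a single feasible reward rule satisfies this axiom while giving
somebody the full model.

Their motivation is to prevent free riding and strategic exploitation. Yet in
their model the data exist in advance and cost nothing, so nobody saves anything
by contributing less. Once data are costly, the problem is severe. If each of $n$
players can collect a point of value $1$ at cost $2$, and the model is shared
with everybody, then nobody collects, although each would gain $n-2$ if all did.
The known remedies closest to our setting assume interchangeable data points and
linear costs \cite{hakim,karimireddy,wang}. This leaves a basic question:
\emph{if data are heterogeneous and costs are private, how expensive can a
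collaboration be and still be financed by its own model?}

This paper answers the question in the worst case for submodular values, and
shows that mutual fairness attains the answer. Throughout, the players share a
public monotone value function $v$, and utility is model value minus cost. Call a
plan $y$ for collecting data \emph{$\gamma$-affordable} if it costs no player more
than $\gamma v(y)/H_n$, where $H_n=1+\frac12+\dots+\frac1n$. Our main result has
three parts.
\begin{enumerate}
\item The rule of \cite{filter} has exactly one deterministic extension to private
costs that is feasible, individually rational, truthful and mutually fair, up to
ties (Theorems \ref{thm:unique} and \ref{thm:axioms}).
\item Let $v$ be submodular and let $y$ be $\gamma$-affordable with $\gamma<1$.
Without knowing $y$ or $\gamma$, this mechanism produces value at least
$(1-\gamma)v(y)$ if costs are subadditive, and at least $(1-\gamma)^2v(y)/4$ for
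all monotone costs (Theorem \ref{thm:value}).
\item The threshold $\gamma=1$ is sharp, even for additive values and costs. There
are instances with $\gamma=1+o(1)$ on which no mechanism collects any data, except
with vanishing probability. For each fixed $\gamma\in(0,1)$ there are instances
on which every mechanism loses a fraction $\gamma/2-o(1)$ of the value. Both
statements cover randomized Bayesian mechanisms with no fairness requirement
(Theorem \ref{thm:lower}).
\end{enumerate}
Thus unconditional sharing can fail at individual costs of order $v(y)/n$, mutual
fairness works up to $(1-o(1))v(y)/\ln n$, and abandoning fairness does not move
this threshold.

Three further results complement this one. For interchangeable data with concave
value and convex costs, the mechanism competes, with no logarithmic loss, with
every anonymous reward schedule (Theorem \ref{thm:schedule}). For submodular
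values and subadditive costs, relaxing reciprocity gives \emph{every} player
almost the full value $v(y)$ when $\gamma$ is small (Theorem \ref{thm:rebate}).
For divisible data with concave value, diminishing returns and convex costs,
relaxing efficiency gives the bound $(1-\gamma)v(y)$ in polynomial time, to any
desired precision (Theorem \ref{thm:poly}).

Short proofs appear in the main text. The longer ones are given in full in the
appendix.

\section{Problem Formulation}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ has a finite set $E_i$ of
data points that she might collect. These sets are pairwise disjoint, and
$E_C=\bigcup_{i\in C}E_i$ for a coalition $C\subseteq N$. A \emph{plan} is a set
$x\subseteq E_N$. We write $x_i=x\cap E_i$, $x_C=x\cap E_C$ and
$x_{-i}=x\setminus E_i$, and abbreviate $C\setminus\{i\}$ and $C\cup\{i\}$ by
$C-i$ and $C+i$.

The model trained on $x$ has value $v(x)$. The function $v$ is public and
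monotone, with $v(\emptyset)=0$. Overlap between the data of different players is
expressed through $v$. A set function $f$ is \emph{subadditive} if
$f(A\cup B)\le f(A)+f(B)$ for all $A,B$, and \emph{submodular} if
$f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. A vector $a$ is identified with
the additive function $a(A)=\sum_{i\in A}a_i$.

Player $i$ has a private monotone \emph{cost function}
$c_i:2^{E_i}\to[0,\infty]$ with $c_i(\emptyset)=0$. Infinite cost marks data that
she cannot obtain. We put $c(x)=\sum_i c_i(x_i)$. Subadditive costs include
per-point prices, set-up costs, and any nondecreasing cost of reading a fixed data
stream up to the last requested point. General monotone costs also express budgets
and mutually exclusive options. A player who simply owns $d\subseteq E_i$ has the
cost function $e_d$, which is $0$ on subsets of $d$ and $\infty$ elsewhere. We
call $e_d$ a \emph{holding}. The setting of \cite{filter} is the case in which all
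cost functions are holdings.

A \emph{mechanism} receives a coalition $C$ and the reported cost functions of its
members. It returns a plan $x\subseteq E_C$ and a reward $r_i$ for each $i\in C$,
which is the value of the model given to $i$. Her utility is $r_i-c_i(x_i)$.
We denote this utility under truthful reports by $U^C_i(c)$, or by $U^C_i$.
Mechanisms are deterministic except in Theorem \ref{thm:lower}.

As in \cite{filter,sim}, any reward between $0$ and $v(x)$ can be realized by
degrading the model. We assume that delivery of the assigned data can be checked,
and that rewards are neither passed on nor combined with data collected on the
side. A private positive weight on model value is allowed, since dividing by it
only changes the cost function.

Finally, let $b\ge0$ be a vector with sorted entries $b_{(1)}\ge\dots\ge b_{(n)}$,
and put
\[
 h(b)=b_{(1)}+\frac{b_{(2)}}{2}+\dots+\frac{b_{(n)}}{n}.
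\]
The \emph{harmonic cost} $h(y)$ of a plan is $h(b)$ for $b_i=c_i(y_i)$. A
$\gamma$-affordable plan satisfies $h(y)\le\gamma v(y)$.

\section{Axioms for Incentivization and Fairness}

Each axiom is required for all nonempty coalitions $C$, all their members, and all
cost profiles.

\subsection{Incentive Axioms}

\begin{description}
\item[R1 Feasibility:] A reward lies between the value of the player's own data
and that of all collected data: $v(x_i)\le r_i\le v(x)$.
\item[R2 Individual Rationality:] No player prefers working alone:
$U_i^C\ge v(z)-c_i(z)$ for all $z\subseteq E_i$.
\item[R3 Weak Efficiency:] If every $i\in C$ has a holding $e_{d_i}$, then some
player receives $v(\bigcup_{i\in C}d_i)$.
\item[R4 Truthfulness:] Whatever the others report, reporting $c_i$ maximizes the
utility of player $i$.
\end{description}
Note that R3 constrains the mechanism only when data are free. No axiom explicitly
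asks it to collect costly data.

\subsection{Fairness Axioms}

Since players now bear costs, fairness refers to their utilities.
\begin{description}
\item[F1 Uselessness:] If $v(x)=v(x_{-i})$ for all plans $x$, then $U_i^C=0$, and
$U_j^C=U_j^{C-i}$ for $j\neq i$.
\item[F2 Symmetry:] If exchanging $E_i$ and $E_j$ along a bijection preserves $v$
and turns $c_i$ into $c_j$, then $U_i^C=U_j^C$.
\item[F3 Monotonicity:] Lowering $c_i$ pointwise does not lower $U_i^C$.
\item[F4 Balanced Reciprocity:] For $i\ne j$,
\quad $U_i^C-U_i^{C-j}=U_j^C-U_j^{C-i}$.
\end{description}
For holdings, F4 is the axiom of the same name in \cite{filter}.\footnote{We do not
adopt the Strict Desirability axiom of \cite{filter}, because it can conflict with
the others. Take four players, with value $1$ for $\{1,3\}$ and for all coalitions
of size at least three, and value $0$ otherwise. That axiom demands a higher reward
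for player $1$ than for player $2$, but \eqref{eq:rule} gives both the reward $1$.}

\subsection{Uniqueness of the Solution}

A \emph{game} is a monotone function $f:2^N\to\mathbb{R}$ with $f(\emptyset)=0$.
Its \emph{potential} is
\[
 P_f(C)=\min_{(i_1,\dots,i_{|C|})}\ \sum_{k=1}^{|C|}f(\{i_1,\dots,i_k\}),
\]
where the minimum ranges over all orders of $C$, and $P_f(\emptyset)=0$. A player
is \emph{null} if adding her never changes $f$.

\begin{lemma}\label{lem:basic}
Let $f,g,g'$ be games.
\begin{enumerate}
\item[(a)] $P_f(C)=f(C)+\min_{i\in C}P_f(C-i)$ for $C\ne\emptyset$.
\item[(b)] $P_f(A\cup B)\ge P_f(A)+P_f(B)$ for disjoint $A,B$.
\item[(c)] $f(\{i\})\le P_f(C)-P_f(C-i)\le f(C)$ for $i\in C$. The difference is
$0$ if $i$ is null.
\item[(d)] If $f\ge g+g'$ pointwise, then $P_f\ge P_g+P_{g'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix the last player of the order. For (b), take an optimal order of
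$A\cup B$. Each prefix ending in $A$ contains the corresponding prefix of the
induced order of $A$, and likewise for $B$. The inequalities in (c) follow from
(b) and (a), and a null player can be placed first without changing the sum. For
(d), evaluate $g$ and $g'$ along an order that is optimal for $f$.
\end{proof}

The rewards
\begin{equation}\label{eq:rule}
 \mathcal{M}^C_i=P_f(C)-P_f(C-i)
\end{equation}
satisfy Balanced Reciprocity, and their maximum over $i\in C$ is $f(C)$. They are
therefore the rewards of \cite{filter}, in closed form.

For a plan $x$, let $P(x)=P_f(N)$, where $f(A)=v(x_A)$. Players without data are
null, so $P(x_C)=P_f(C)$. By Lemma \ref{lem:basic}, $P$ is monotone and
\begin{equation}\label{eq:marginal}
 v(x_i)\le P(x)-P(x_{-i})\le v(x).
\end{equation}
Define
\begin{equation}\label{eq:W}
 W(C)=\max_{x\subseteq E_C}\ \bigl(P(x)-c(x)\bigr).
\end{equation}

\begin{theorem}\label{thm:unique}
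Every deterministic mechanism that fulfills R1 to R4 and F4 has
$U_i^C=W(C)-W(C-i)$. Whenever the maximizer in \eqref{eq:W} is unique, the
mechanism chooses that plan.
\end{theorem}

\begin{proof}
Put $\Psi(\emptyset)=0$ and, by induction on $|C|$, put
$\Psi(C)=\Psi(C-i)+U_i^C$. The choice of $i\in C$ is irrelevant: for $j\neq i$ the
right side equals $\Psi(C-i-j)+U_j^{C-i}+U_i^C$, which is symmetric in $i$ and $j$
by F4. We write $\Psi(C;c)$ to show the costs. It depends only on the costs of
members of $C$. We must prove $\Psi(C;c)=W(C)$.

First let all costs be holdings, and write $e_y=(e_{y_i})_i$. By R2, each player is
assigned a subset of her holding, so her utility equals her reward. By R1 and R3,
the largest reward is $v(y_C)$. Hence
$\Psi(C;e_y)=v(y_C)+\min_{i\in C}\Psi(C-i;e_y)$, and Lemma \ref{lem:basic}(a) gives
\begin{equation}\label{eq:holding}
 \Psi(C;e_y)=P(y_C).
\end{equation}

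Next let $y\subseteq E_C$ have finite cost. A player with cost $c_i$ who reports
$e_{y_i}$ is assigned a subset of $y_i$, which costs her at most $c_i(y_i)$. By R4,
$U_i^C(c)\ge U_i^C(e_{y_i},c_{-i})-c_i(y_i)$. Since $\Psi(C-i)$ does not depend on
the cost of $i$, we obtain
\[
 \Psi(C;c)\ge\Psi(C;e_{y_i},c_{-i})-c_i(y_i).
\]
Apply this to one player after another. With \eqref{eq:holding}, it yields
$\Psi(C;c)\ge P(y)-c(y)$. Thus $\Psi(C;c)\ge W(C)$.

Conversely, let $z_i$ be the set assigned to $i$ at profile $c$. Its cost is finite
by R2. A player with holding $e_{z_i}$ could report $c_i$ and deliver $z_i$ for
free. By R4,
\[
 \Psi(C;c)\le\Psi(C;e_{z_i},c_{-i})-c_i(z_i).
\]
Repeat this at the new profile with the next player and the set now assigned to
her, and so on. We obtain a plan $z$ with $\Psi(C;c)\le P(z)-c(z)\le W(C)$. So
equality holds, and $z$ is a maximizer. Its part $z_i$ is the set originally
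assigned to the first player. As any player can go first, the last claim follows.
\end{proof}

\section{A Truthful Mechanism for Balanced Reciprocity}

Theorem \ref{thm:unique} leaves one candidate, Algorithm \ref{alg}. It reimburses
each player's cost in model value and adds her marginal contribution to $W$. These
are Vickrey--Clarke--Groves (VCG) rewards for the objective $P-c$. The use of VCG
with a cooperative potential is due to Dobzinski and Ovadia \cite{dobzinski}, who
used a different potential to cover a monetary cost.

\begin{algorithm}[ht]
\caption{Reciprocal collection mechanism for a coalition $C$}\label{alg}
\begin{algorithmic}[1]
\State receive the cost functions $c_i$, $i\in C$
\State choose $x\subseteq E_C$ maximizing $P(x)-c(x)$
\For{$i\in C$}
 \State ask $i$ to collect $x_i$
 \State $r_i=c_i(x_i)+W(C)-W(C-i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:axioms}
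For every monotone $v$ with $v(\emptyset)=0$, Algorithm \ref{alg} fulfills R1 to R4
and F1 to F4.
\end{theorem}

\begin{proof}
Line 5 gives $U_i^C=W(C)-W(C-i)$.

R2: Add $z\subseteq E_i$ to an optimal plan for $C-i$. By \eqref{eq:marginal},
$W(C)\ge W(C-i)+v(z)-c_i(z)$.

R1: Taking $z=x_i$ gives $r_i\ge v(x_i)$. Since
$W(C-i)\ge P(x_{-i})-c(x_{-i})$, we also have $r_i\le P(x)-P(x_{-i})\le v(x)$.

R3: For holdings $e_d$ we have $W(C)=P(d_C)$, so the rewards are those in
\eqref{eq:rule}.

R4: If a report by $i$ leads to the plan $x'$, her true utility is
$P(x')-c(x')-W(C-i)$. This is at most $W(C)-W(C-i)$.

F1 to F4: If $i$ is useless, then $W(C)=W(C-i)$ for all $C$. If $i$ and $j$ are
symmetric, then $W(C-i)=W(C-j)$. Lowering $c_i$ cannot lower $W(C)$ and leaves
$W(C-i)$ unchanged. Finally, both sides of F4 equal
$W(C)-W(C-i)-W(C-j)+W(C-i-j)$.
\end{proof}

The axioms thus force the mechanism to maximize $P-c$, which is neither model value
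nor welfare. The next theorem shows that it nevertheless builds a good model.

\begin{theorem}\label{thm:value}
Let $x$ be any maximizer of $P-c$ for the coalition $N$, and let $y$ be any plan of
finite cost.
\begin{enumerate}
\item[(a)] If $v$ is submodular and the costs are subadditive, then
\[ v(x)\ge v(y)-h(y). \]
\item[(b)] If $v$ is submodular, then for all monotone costs and all $\delta>0$,
\[ (2+\delta)\,v(x)\ge v(y)-(1+1/\delta)\,h(y). \]
\item[(c)] If $v$ is subadditive, then for all monotone costs,
\[ H_n\,v(x)\ge v(y)-h(y). \]
\end{enumerate}
\end{theorem}

For a $\gamma$-affordable plan with $0<\gamma<1$, the three parts guarantee the
fractions $1-\gamma$, $(1-\gamma)^2/4$ and $(1-\gamma)/H_n$ of its value. For the
second, take $\delta=2\gamma/(1-\gamma)$.

\medskip\noindent\textbf{Sketch of proof:}
For (a), split the value that $y$ adds to $x$ into marginal contributions $a_i$.
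If a group $T$ adds its part of $y$, the potential rises by at least $P_a(T)$, in
which the $k$-th largest contribution counts $k$ times. As $x$ is optimal, this
rise is at most the cost of $y_T$. These inequalities, taken over all $T$, force
$\sum_i a_i\le h(y)$.

For (b), a player may have to give up $x_i$ to collect $y_i$. We show that her old
data can be replaced, with no loss of potential, by independent data of a certain
value $\lambda_i$. If a random part of the players is left untouched, the expected
sum of the $\lambda_i$ is bounded by a multiple of $v(x)$. We then argue as in (a)
with $a_i-\lambda_i$. Part (c) charges $v(x)$ for each replaced player. The full
proof is in Appendix \ref{app:value}, which also shows that the factors $2$ and
$H_n$ cannot be improved for this mechanism.
\hfill\textbf{End of sketch of proof}

\begin{example}\label{ex}
Players $1,2,3$ can each collect one dataset. The values are $1,2,3$ and add up.
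The costs are $2,3,4$. Nobody would collect alone or under unconditional sharing.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
collecting players & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $\{1,2,3\}$\\
\hline
$P$ & 1 & 2 & 3 & 4 & 5 & 7 & 10\\
\hline
$c$ & 2 & 3 & 4 & 5 & 6 & 7 & 9\\
\hline
\end{tabular}
\end{center}
Here $W(N)=1$, and $W(C)=0$ for all smaller coalitions. Algorithm \ref{alg} collects
all three datasets and gives the rewards $3,4,5$. Each player has utility $1$ and
loses it if any other player leaves.
\end{example}

We record two corollaries. The second concerns the original rule of \cite{filter},
used without any reports.

\begin{corollary}
For deterministic mechanisms, R1 to R4 and F4 entail F1 to F3.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:unique}, the utilities are those of Algorithm \ref{alg}.
\end{proof}

\begin{corollary}
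Let each player choose her own data, of finite cost, and be rewarded by
\eqref{eq:rule}. Then every sequence of strictly improving unilateral moves is
finite, and some pure Nash equilibrium satisfies Theorem \ref{thm:value}(a) to (c)
under their respective assumptions.
\end{corollary}
\begin{proof}
The utility of $i$ is $P(x)-P(x_{-i})-c_i(x_i)$. A move by $i$ changes it by exactly
the change in $P-c$. So improving moves cannot cycle, and a maximizer of $P-c$ is an
equilibrium.
\end{proof}

Other equilibria can be poor. In Example \ref{ex}, the empty plan is one.

\section{No Mechanism Passes the Harmonic Threshold}

We now drop all fairness axioms. A \emph{Bayesian mechanism} may be randomized and
may know the distribution of the costs. We require only that $r_i\le v(x)$ always
holds, that truthful reporting maximizes each player's expected utility when the
others are truthful, and that this expected utility is nonnegative for each of her
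cost functions. By the revelation principle \cite{myerson81}, this covers every
Bayes--Nash equilibrium of every voluntary scheme that pays in model value.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1]$ and let $n\to\infty$. There are instances with $v(x)=|x|$ and
independent, identically distributed additive costs with the following properties.
Let $y$ consist of all points of finite cost, and let $V_n=\Ex\,v(y)$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, we have $v(y)=(1+o(1))V_n$ and $y$ is
$(\gamma+o(1))$-affordable.
\item[(b)] If $\gamma=1$, every Bayesian mechanism has
$\Ex\,v(x)\le n^4e^{-(\ln n)^2/3}$. In particular, it collects nothing with
probability $1-o(1)$.
\item[(c)] If $\gamma<1$, every Bayesian mechanism has
\[
 \Ex\,v(x)\le\Bigl(\frac{\gamma}{-\ln(1-\gamma)}+o(1)\Bigr)V_n
 \le\Bigl(1-\frac{\gamma}{2}+o(1)\Bigr)V_n .
\]
\end{enumerate}
\end{theorem}

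In case (b), carrying out $y$ and sharing the model would give every player utility
$(1-o(1))V_n$. Even so, the collaboration collapses. Hence the coefficient of $h(y)$
in Theorem \ref{thm:value}(a) cannot be replaced by a smaller constant by any
mechanism. By (c), the fraction $\gamma$ lost below the threshold is asymptotically
within a factor two of the best possible.

\medskip\noindent\textbf{Sketch of proof:}
We describe (b). Players differ in how many points they can collect at a given
total cost, and each doubling of this number halves the number of players. A
productive player can imitate a less productive one, so the reward has to rise by a
fixed amount at each doubling. There are logarithmically many doublings, and the
most productive players would have to receive more than the whole model. They are
numerous enough that no single report reveals much about the size of that model.
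The full proof is in Appendix \ref{app:lower}.
\hfill\textbf{End of sketch of proof}

\medskip
The logarithm arises from comparing with plans that ignore incentives. For
interchangeable data it disappears if we compare with plans that some common reward
schedule can support. Let $v(x)=\phi(|x|)$ with $\phi$ concave, and let
$c_i(x_i)=g_i(|x_i|)$ with $g_i$ convex. Call $y$ \emph{$\beta$-sustainable} if there
is a nondecreasing schedule $\rho:\{0,1,\dots\}\to[0,v(y)]$ such that
\[
 \rho(|y_i|)-\beta g_i(|y_i|)\ \ge\ \rho(t)-\beta g_i(t)
 \qquad\text{for all $i$ and all } t\le|y_i| .
\]
That is, no player wants to collect less when her costs are multiplied by $\beta$.
The schedule may be chosen with full knowledge of the costs. For example, when all
players have the benefit function $\phi$, every pure equilibrium of the fair-exchange
contract of \cite{hakim} at costs $\beta g_i$ is $\beta$-sustainable, with
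$\rho(t)=\phi(\sum_j\min\{t,|y_j|\})$.

\begin{theorem}\label{thm:schedule}
For interchangeable data with concave value and convex costs, the plan $x$ of
Algorithm \ref{alg} satisfies $v(x)\ge(1-2/\beta)\,v(y)$ for every $\beta>0$ and
every $\beta$-sustainable plan $y$.
\end{theorem}

The proof is in Appendix \ref{app:schedule}.

\section{Relaxing the Axioms}

\subsection{Less Reciprocity, More Welfare}

Under mutual fairness, a player with little data receives little, however good the
model is. The authors of \cite{filter} raise the possibility of relaxing their
axiom. We show that, well below the threshold, a small dose of reciprocity suffices
and the rest of the model can be given away.

Fix $\varepsilon\in(0,1]$, and put
\[
 \Phi(z)=\varepsilon P(z)+(1-\varepsilon)v(z)-c(z),\qquad
 W_\varepsilon(C)=\max_{z\subseteq E_C}\bigl(\varepsilon P(z)-c(z)\bigr).
\]
Choose $x\subseteq E_C$ maximizing $\Phi$, and let
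$r_i=c_i(x_i)+\Phi(x)-W_\varepsilon(C-i)$.

\begin{theorem}\label{thm:rebate}
This mechanism fulfills R1 to R4. If $v$ is submodular and the costs are
subadditive, then for every player $i$ and every plan $y$ of finite cost,
\[
 U_i^N\ \ge\ (1-\varepsilon)\bigl(v(y)-h(y)/\varepsilon\bigr).
\]
\end{theorem}

\begin{proof}
If a report by $i$ leads to $x'$, her true utility is $\Phi(x')-W_\varepsilon(C-i)$.
This gives R4. Add $z\subseteq E_i$ to a plan attaining $W_\varepsilon(C-i)$. By
\eqref{eq:marginal} and monotonicity,
$\Phi(x)\ge W_\varepsilon(C-i)+v(z)-c_i(z)$. This gives R2 and $r_i\ge v(x_i)$.
Using $x_{-i}$ to bound $W_\varepsilon(C-i)$ gives
$r_i\le\varepsilon(P(x)-P(x_{-i}))+(1-\varepsilon)v(x)\le v(x)$. For holdings $e_d$
we have $r_i=\varepsilon\mathcal{M}_i^C+(1-\varepsilon)v(d_C)$, which gives R3.

Let $z$ attain $W_\varepsilon(N)$. It maximizes $P-c/\varepsilon$, so
$v(z)\ge v(y)-h(y)/\varepsilon$ by Theorem \ref{thm:value}(a). Finally,
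$U_i^N\ge\Phi(z)-W_\varepsilon(N)=(1-\varepsilon)v(z)$.
\end{proof}

If the designer fixes $\gamma\in(0,1)$ and takes $\varepsilon=\sqrt\gamma$, then
under these assumptions every player has utility at least $(1-\sqrt\gamma)^2v(y)$
for every $\gamma$-affordable plan $y$.

\subsection{Less Efficiency, Polynomial Time}

Computed directly, Algorithm \ref{alg} takes exponential time, as does the algorithm
of \cite{filter}. This can be avoided in the following \emph{divisible model}.
Player $i$ collects an amount $x_i\in[0,1]$ at a convex nondecreasing cost with
$c_i(0)=0$. The value $v$ is nondecreasing and concave, with $v(0)=0$. It has
diminishing returns: $v(x+d)-v(x)\ge v(x'+d)-v(x')$ whenever $x\le x'$ and $d\ge0$.
All functions are $\Lambda$-Lipschitz, with $\Lambda\ge1$, and are given by
evaluation oracles. An example is the information gain
$\frac12\log\det(I+\sum_i x_iJ_i)$ of Bayesian linear regression, where each player
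has her own positive semidefinite information matrix $J_i$.

\begin{theorem}\label{thm:poly}
In the divisible model, there is a mechanism that fulfills R1, R2, R4 and F4 and
whose plan for $N$ satisfies $v(x)\ge v(y)-h(y)$ for all $y$. For every
$\delta\in(0,1)$, it can be implemented in time polynomial in $n$, $\log\Lambda$ and
$\log(1/\delta)$ so that R1 holds exactly and the other guarantees hold up to an
additive error $\delta$.
\end{theorem}

The mechanism replaces orders by fractional orders and need not fulfill R3. The
proof is in Appendix \ref{app:poly}.

\section{Related Work}

Model rewards for replicable resources were studied by Sim and colleagues
\cite{sim}. Our starting point is the rule and the uniqueness theorem of Filter and
colleagues \cite{filter}. Their axiom has the form of Myerson's balanced
contributions \cite{myerson80}. Its equivalence with the existence of a potential,
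the first step in the proof of Theorem \ref{thm:unique}, is classical \cite{hart}.
The rule \eqref{eq:rule} is the egalitarian solution of Kalai and Samet \cite{kalai}
for the game in which every member of $C$ can receive up to $f(C)$. Computing $P_f$
is the minimum linear ordering problem \cite{iwata}.

Karimireddy and colleagues \cite{karimireddy} maximize the amount of interchangeable
data under known linear costs, with an extension to unverifiable costs. Wang and
colleagues \cite{wang} design optimal model-reward contracts for a known distribution
of per-point costs. Hakim, Papadimitriou and Yannakakis \cite{hakim} let each pair
exchange the smaller of their two amounts of data, and implement the maximal
equilibrium truthfully. For $v(x)=|x|$, their contract coincides with
\eqref{eq:rule}. They assume interchangeable data and linear costs, but allow private
concave benefits, which we do not. Procaccia and colleagues \cite{procaccia} treat
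heterogeneous agents using payments. We know of no earlier truthful mechanism without
money that has a value guarantee for general submodular data and general private
costs.

In method, the closest work is the Potential Mechanism of Dobzinski and Ovadia
\cite{dobzinski}. There, payments must cover a cost in total, and the Shapley
potential ensures this. Here, each reward separately must fit inside the model being
built, which calls for a different potential and a different analysis. The relation
between potentials and affine maximizers is studied in \cite{jehiel}.

Our lower bound uses Myerson's summation of incentive constraints \cite{myerson81}
and an equal-revenue distribution, as does the logarithmic lower bound for cost
sharing in \cite{dmrs}. Its conclusion recalls the collapse of nonexcludable public
goods in large populations \cite{mailath}. In our setting exclusion is possible, and
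the obstacle is the cap on each reward. The shares in Appendix \ref{app:value} form
Fujishige's lexicographically optimal base \cite{fujishige}.

\section{Conclusion}

When data are costly and costs are private, Balanced Reciprocity and the incentive
axioms determine both the rewards and which data are collected, up to ties. For a
common submodular value function, the resulting mechanism keeps a constant fraction
of the value of any plan whose individual costs stay below a fixed fraction of
$v(y)/H_n$. Just above that level, there are instances on which every mechanism
without money fails.

Some questions remain. Below the threshold, the best achievable fraction for
subadditive costs lies asymptotically between $1-\gamma$ and
$\gamma/(-\ln(1-\gamma))$. For subadditive values, we do not know whether another
truthful mechanism avoids the factor $H_n$ in Theorem \ref{thm:value}(c). Finally,
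our results assume a common task and verifiable data. Players with different tasks,
or with the ability to fabricate data, need further ideas.

\appendix

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

Throughout this appendix, let $b_i=c_i(y_i)$ and $f(A)=v(x_A)$, so that
$P(x)=P_f(N)$.

\subsection{The harmonic bound}

\begin{lemma}\label{lem:harmonic}
Let $w$ be a subadditive game and $b\ge0$ a vector. If $P_w(T)\le b(T)$ for all
$T\subseteq N$, then $w(N)\le h(b)$.
\end{lemma}

\begin{proof}
Put $h_m=\sum_{k\le m}b_{(k)}/k$. We show $w(T)\le h_{|T|}$ by induction on $m=|T|$.
The case $m=0$ is clear. Let $A_1,\dots,A_m$ be the prefixes of an optimal order of
$T$. Subadditivity and the inductive hypothesis give $w(T)\le w(A_k)+h_{m-k}$.
Summing over $k$,
\[
 m\,w(T)\le P_w(T)+\sum_{j=0}^{m-1}h_j
 \le\sum_{k=1}^m b_{(k)}+\sum_{k=1}^m\frac{m-k}{k}\,b_{(k)}=m\,h_m .\qedhere
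\]
\end{proof}

\subsection{Proof of (a)}

Let $a_i=v(x\cup y_{\{1,\dots,i\}})-v(x\cup y_{\{1,\dots,i-1\}})\ge0$. Then
$a(N)\ge v(y)-v(x)$. Add the sets $y_i$, $i\in B$, in increasing order of $i$.
Monotonicity and submodularity give
\begin{equation}\label{eq:a}
 v(x'\cup y_B)\ge v(x')+a(B)\qquad\text{for all } x'\subseteq x,\ B\subseteq N .
\end{equation}
Fix $T\subseteq N$ and let $z=x\cup y_T$. By \eqref{eq:a},
$v(z_A)\ge f(A)+a(A\cap T)$ for all $A$. Lemma \ref{lem:basic}(c) and (d) yield
$P(z)\ge P(x)+P_a(T)$. Subadditivity of the costs yields $c(z)\le c(x)+b(T)$. Since
$x$ is a maximizer, $P_a(T)\le b(T)$. Lemma \ref{lem:harmonic} now gives
$v(y)-v(x)\le a(N)\le h(y)$. \qed

\subsection{Proof of (b)}

The first lemma tells us when a player can be replaced by independent data of value
$\lambda$ without lowering the potential.

\begin{lemma}\label{lem:replace}
Let $g$ be a submodular game, $i\in N$ and $\lambda\ge0$. Suppose that some set
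$L\ni i$ satisfies
\begin{equation}\label{eq:witness}
 g(A\cup L)-g(A)\le\lambda\,|L\setminus A|\qquad\text{for all }A\subseteq N.
\end{equation}
Let $g'(A)=g(A-i)+\lambda$ if $i\in A$, and $g'(A)=g(A)$ otherwise. Then
$P_{g'}(N)\ge P_g(N)$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal order for $g'$, and let $A$ be the set of players before $i$.
Let $D$ minimize $g(D)-\lambda|D|$ subject to $A\subseteq D\subseteq N$. By
\eqref{eq:witness}, $D\cup L$ is also a minimizer, so we may assume $i\in D$. Put
$B=D\setminus(A+i)$ and $O=N\setminus D$. Form a new order that lists $A$, then $B$,
then $i$, then $O$, keeping the order $\pi$ inside each block.

We compare, player by player, the new order under $g$ with $\pi$ under $g'$. The
terms of the players in $A$ agree. The term of $i$ changes by
\[
 g(D)-g(A)-\lambda\le\lambda|B|,
\]
by the choice of $D$. For $j$ after $i$ in $\pi$, let $S_j$ be the prefix of $\pi$
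ending in $j$, with $i$ removed. The old term of $j$ is $g(S_j)+\lambda$.

If $j\in B$, the new term is $g(S_j\cap D)$. By submodularity and the choice of $D$,
\[
 g(S_j)-g(S_j\cap D)\ge g(S_j\cup D)-g(D)\ge\lambda|S_j\cap O| .
\]
So this term changes by at most $-\lambda-\lambda|S_j\cap O|$.

If $j\in O$, the new term is $g(S_j\cup D)$. Since $A\subseteq S_j\cap D$, the same
two facts give
\[
 g(S_j\cup D)-g(S_j)\le g(D)-g(S_j\cap D)\le\lambda\bigl(1+|B\setminus S_j|\bigr).
\]
So this term changes by at most $\lambda|B\setminus S_j|$.

The total change is therefore at most
$\lambda\bigl(\sum_{j\in O}|B\setminus S_j|-\sum_{j\in B}|S_j\cap O|\bigr)$. Both
sums count the pairs in which a member of $O$ precedes a member of $B$ in $\pi$.
Hence the total change is at most $0$.
\end{proof}

The second lemma supplies such values $\lambda$, with a small sum.

\begin{lemma}\label{lem:shares}
Let $f$ be a submodular game and $S\subseteq N$. There are numbers $\mu_i(S)\ge0$,
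$i\in S$, with sum $f(S)$, such that each $i\in S$ lies in a set $L\subseteq S$ with
\[
 f(A\cup L)-f(A)\le\mu_i(S)\,|L\setminus A|\qquad\text{for all }A\subseteq N.
\]
\end{lemma}

\begin{proof}
For $\lambda\ge0$, let
$\psi(\lambda)=\min_{L\subseteq S}\bigl(f(L)+\lambda|S\setminus L|\bigr)$. If $L$ is
a minimizer, then for all $A\subseteq N$,
\begin{equation}\label{eq:min}
 f(A\cup L)-f(A)\le f(L)-f(A\cap L)\le\lambda|L\setminus A| .
\end{equation}
Consequently, if $A$ is a minimizer at some $\lambda'\ge\lambda$, then so is
$A\cup L$. There is thus a largest minimizer $L_\lambda$, and it grows with
$\lambda$. It equals $S$ for $\lambda\ge f(S)$.

Let $\mu_i(S)$ be the least $\lambda$ with $i\in L_\lambda$. It exists because each
of the finitely many sets is a minimizer on a closed set of values $\lambda$. The
required inequality is \eqref{eq:min} at $\lambda=\mu_i(S)$. The function $\psi$ is
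piecewise linear and rises from $\psi(0)=0$ to $f(S)$. Away from its breakpoints, its
slope is $|S\setminus L_\lambda|=|\{i\in S:\mu_i(S)>\lambda\}|$. Integrating gives
$\sum_{i\in S}\mu_i(S)=f(S)$.
\end{proof}

We now prove (b). The game $f(A)=v(x_A)$ is submodular. Let $a$ be as in
\eqref{eq:a}. Fix a set $Z\subseteq N$ of players who keep their data, and put
$\lambda_i=\mu_i(Z+i)$ for $i\notin Z$. For $T\subseteq N\setminus Z$, define the
submodular game
\[
 g_T(A)=f(A\setminus T)+\lambda(A\cap T).
\]
Let $i\notin Z\cup T$, and let $L\subseteq Z+i$ be its set from Lemma
\ref{lem:shares}. As $L\cap T=\emptyset$,
\[
 g_T(A\cup L)-g_T(A)=f((A\setminus T)\cup L)-f(A\setminus T)
 \le\lambda_i|L\setminus A| .
\]
Lemma \ref{lem:replace} gives $P_{g_{T+i}}(N)\ge P_{g_T}(N)$. By induction,
$P_{g_T}(N)\ge P(x)$ for all $T\subseteq N\setminus Z$.

Let $d_i=\max\{a_i-\lambda_i,0\}$ for $i\notin Z$, and $d_i=0$ for $i\in Z$. Take any
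$T\subseteq\{i:d_i>0\}$ and let $z=x_{N\setminus T}\cup y_T$. By \eqref{eq:a},
\[
 v(z_A)\ge f(A\setminus T)+a(A\cap T)=g_T(A)+d(A\cap T).
\]
So $P(z)\ge P(x)+P_d(T)$. Also $c(z)\le c(x)+b(T)$, whatever the costs are. Hence
$P_d(T)\le b(T)$. This extends to all $T\subseteq N$, because players with $d_i=0$
are null in $d$. By Lemma \ref{lem:harmonic},
\begin{equation}\label{eq:Z}
 \sum_{i\notin Z}\bigl(a_i-\mu_i(Z+i)\bigr)\le d(N)\le h(y).
\end{equation}

Finally, let $Z$ contain each player independently with probability
$p=1/(1+\delta)$. For $i\in S$ we have $\Pr[Z=S-i]=\frac{1-p}{p}\Pr[Z=S]$. Therefore
\[
 \Ex\sum_{i\notin Z}\mu_i(Z+i)=\frac{1-p}{p}\,\Ex\sum_{i\in Z}\mu_i(Z)
 =\frac{1-p}{p}\,\Ex f(Z)\le\frac{1-p}{p}\,v(x).
\]
Take expectations in \eqref{eq:Z} and divide by $1-p$. This gives
\[
 v(y)-v(x)\le a(N)\le(1+\delta)v(x)+(1+1/\delta)h(y),
\]
which is (b). \qed

\subsection{Proof of (c)}

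Let $w(A)=v(y_A)$, a subadditive game. For $T\subseteq N$, let
$z=x_{N\setminus T}\cup y_T$. By Lemma \ref{lem:basic}(b) and \eqref{eq:marginal},
\[
 P(z)\ge P_w(T)+P(x_{N\setminus T})\ge P_w(T)+P(x)-|T|\,v(x).
\]
Since $c(z)\le c(x)+b(T)$, optimality of $x$ gives
$P_w(T)\le\sum_{i\in T}(b_i+v(x))$. Lemma \ref{lem:harmonic} yields
$v(y)\le h(y)+H_nv(x)$. \qed

\subsection{The factors $2$ and $H_n$ are tight for Algorithm \ref{alg}}

Let every player be able to collect, for free, either a copy of a common item or a
private item, but not both. Any positive number of copies of the common item is worth
$1$. If everybody collects it, the potential is $n$. In both examples below, the
potential is smaller if a nonempty set $T$ switches to private items, and hence also
if some players collect nothing. So $v(x)=1$.

For (b), let each private item add $\alpha<1/n$ to the value. Placing $T$ first shows
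that the potential is at most $n-|T|+n|T|\alpha<n$. Yet a free plan has value
$1+(n-1)\alpha$, which can be arbitrarily close to $2$.

For (c), let the private item of $i$ be worth $a_i=\theta/i$, with $0<\theta<1$. Let
$v$ be the larger of the common value and the sum of the private values. This
function is subadditive. Ordering $T$ by increasing value shows
$P_a(T)\le\theta|T|$. Insert the other players after the last prefix of value at most
$1$. The potential is then at most $\theta|T|+n-|T|<n$. Yet a free plan has value
$\theta H_n$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n$ be large, $\eta=1/\ln n$ and $m=\lfloor n/(\ln n)^4\rfloor$. Each $E_i$ has
$m$ points, numbered $0,\dots,m-1$. Player $i$ draws a type $t_i\in\{1,\dots,m\}$
independently, with $\Pr[t_i\ge t]=1/t$. Thus type $t<m$ has probability
$p_t=\frac1t-\frac1{t+1}$, and $p_m=\frac1m$. Type $t$ has finite cost exactly for
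the points $j<t$. The prices are specified below.

We have $\Ex t_i=H_m$ and $\Ex t_i^2=\sum_{t\le m}(2t-1)/t\le2m$. So
$v(y)=\sum_it_i$ has mean $V_n=nH_m$ and variance at most $2nm=o(V_n^2)$. By
Chebyshev's inequality, $v(y)=(1+o(1))V_n$ with probability $1-o(1)$. Since
$H_n/H_m\to1$, part (a) follows once we check that $c_i(y_i)\le(\gamma+o(1))n$.

Fix a Bayesian mechanism and let $X=|x|$. Let $u_i(t)$ and $q_i(t)$ be the expected
utility of $i$ and her expected number of points, given $t_i=t$. As $u_i(t)\ge0$,
type $t$ is almost surely assigned only points $j<t$. Type $t+1$ can therefore
imitate type $t$.

We first bound the rewards of the top type. Let $K$ be the number of players of type
$m$. It is binomial with mean $n/m\ge(\ln n)^4$. The Chernoff bound gives
\[
 \Pr[K>(1+\eta)n/m]\le e^{-\eta^2n/(3m)}\le e^{-(\ln n)^2/3}.
\]
Put $\xi=n^4e^{-(\ln n)^2/3}$. Using $r_i\le X$ and $mXK\le n^4$, we get
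\begin{equation}\label{eq:cap}
 \sum_i\Ex[r_i\mid t_i=m]\le m\,\Ex[XK]\le(1+\eta)\,n\,\Ex X+\xi .
\end{equation}

\subsection{The case $\gamma=1$}

Let $\kappa=(1+2\eta)n$, and let type $t$ pay $\kappa/t$ for each point $j<t$. Then
$c_i(y_i)=\kappa$, as required for (a). By imitating type $t$, type $t+1$ obtains the
same rewards and pays $\kappa p_t$ less per point. Hence
\[
 u_i(t+1)\ge u_i(t)+\kappa p_tq_i(t)\qquad(t<m).
\]
Sum these inequalities and use $u_i(1)\ge0$:
\[
 \Ex[r_i\mid t_i=m]=u_i(m)+\kappa p_mq_i(m)
 \ge\kappa\sum_{t\le m}p_tq_i(t)=\kappa\,\Ex|x_i| .
\]
Summing over $i$ and applying \eqref{eq:cap} gives $\eta n\,\Ex X\le\xi$. As
$\eta n\ge1$, we obtain $\Pr[x\ne\emptyset]\le\Ex X\le\xi=o(1)$. This proves (b).

\subsection{The case $\gamma<1$}

Put $\sigma=1-\gamma$ and $\ell=-\ln\sigma$. Then $0<\sigma\ell<\gamma$. Put
$k=\gamma/(\gamma-\sigma\ell)>1$ and $\kappa=kn$. Point $0$ is free, and type $t$
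pays $\kappa\max\{1/t-\sigma/j,\,0\}$ for each point $1\le j<t$. This expression is
nondecreasing in $j$, so
\[
 c_i(y_i)\le\kappa\int_{\sigma t}^{t}\Bigl(\frac1t-\frac{\sigma}{s}\Bigr)ds
 =\kappa(\gamma-\sigma\ell)=\gamma n,
\]
as required for (a).

Type $t+1$ pays no more than type $t$ for any point $j<t$. She pays exactly
$\kappa p_t$ less if $j\ge\sigma(t+1)$, and at most $\sigma t+2$ points fail this
condition. Hence
\[
 u_i(t+1)\ge u_i(t)+\kappa p_t\bigl(q_i(t)-\sigma t-2\bigr)\qquad(t<m).
\]
Sum over $t$, and use $u_i(1)\ge0$, $p_mq_i(m)\le1$ and $\sum_tp_tt=H_m$:
\[
 \Ex[r_i\mid t_i=m]\ge u_i(m)\ge\kappa\bigl(\Ex|x_i|-\sigma H_m-3\bigr).
\]
Now sum over $i$, apply \eqref{eq:cap} and divide by $n$:
\[
 (k-1-\eta)\,\Ex X\le k\,(\sigma V_n+3n)+\xi/n .
\]
Since $k$ is constant and $n=o(V_n)$, we obtain
$\Ex X/V_n\le k\sigma/(k-1)+o(1)=\gamma/\ell+o(1)$. Finally, $\gamma/\ell$ is the
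logarithmic mean of $1$ and $1-\gamma$, which is at most their arithmetic mean
$1-\gamma/2$. This proves (c). \qed

\section{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}

In this proof $x_i$ and $y_i$ denote numbers of points, with totals $X$ and $Y$. Put
$\Delta=\phi(Y)-\phi(X)$. We must show $\Delta\le2\phi(Y)/\beta$, so assume
$\Delta>0$. Then $Y>X$. Let $s=\Delta/(Y-X)$. By concavity,
\begin{equation}\label{eq:slope}
 \phi(u+k)-\phi(u)\ge sk\qquad\text{for } 0\le u\le X,\ 0\le k\le Y-X .
\end{equation}
For integers $t\ge0$, let $q_x(t)=|\{i:x_i>t\}|$, and define $q_y$ likewise. Let
$J=\{t:q_y(t)>q_x(t)\}$.

Fix $t\in J$. At least $q_y(t)-q_x(t)$ players satisfy $x_i\le t<y_i$. Choose a set
$T$ of $m=\min\{q_y(t)-q_x(t),\,Y-X\}$ of them, and let $x'$ arise from $x$ by giving
each one more point. Ordering the players by increasing $x'_i$ minimizes every prefix
value, so it is optimal for $x'$. We can break ties so that the $q_x(t)$ players with
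$x_j>t$ come last. Let $A_1,\dots,A_n$ be the prefixes of this order. Using the same
order for $x$, and \eqref{eq:slope},
\[
 P(x')-P(x)\ge s\sum_k|A_k\cap T|\ge s\Bigl(\frac{m(m+1)}2+m\,q_x(t)\Bigr).
\]
Since $x$ is optimal, the cost rises by at least this much. So some $i\in T$ has
\begin{equation}\label{eq:increment}
 g_i(x_i+1)-g_i(x_i)\ge s\bigl(m/2+q_x(t)\bigr).
\end{equation}

Suppose $m=Y-X$ for some $t\in J$. Then $g_i(y_i)\ge\Delta/2$. Comparing $y_i$ with
$0$ in the definition of sustainability gives $\beta g_i(y_i)\le\phi(Y)$, and we are
done.

Otherwise, for every $t\in J$ the right side of \eqref{eq:increment} is at least
$sq_y(t)/2$. By convexity, so is every later increment of $g_i$. Put $t'=y_i>t$. As
$q_y$ is nonincreasing, sustainability gives
\begin{equation}\label{eq:interval}
 \rho(t')-\rho(t)\ge\beta\bigl(g_i(t')-g_i(t)\bigr)
 \ge\frac{\beta s}{2}\sum_{u=t}^{t'-1}q_y(u).
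\end{equation}
As in the rising sun lemma, repeatedly take the least uncovered $t\in J$ and cover
the interval $[t,t')$. These intervals are disjoint and cover $J$. Since $\rho$ is
nondecreasing with values in $[0,\phi(Y)]$, summing \eqref{eq:interval} yields
\[
 \phi(Y)\ge\frac{\beta s}{2}\sum_{t\in J}q_y(t)
 \ge\frac{\beta s}{2}\sum_{t\ge0}\bigl(q_y(t)-q_x(t)\bigr)
 =\frac{\beta s}{2}(Y-X)=\frac{\beta\Delta}{2}.
\]
This is the claim. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Here $x_A$ is $x$ with the coordinates outside $A$ set to zero, and the union of two
plans is their coordinatewise maximum. For a game $f$, let
\[
 Q_f(C)=\min\sum_{i\in C}\Ex f(S_i).
\]
The minimum ranges over random sets $S_i\subseteq C$ with $i\in S_i$ and
$\Pr[j\in S_i]+\Pr[i\in S_j]=1$ for all $i\neq j$ in $C$. Put $Q(x)=Q_f(N)$ for
$f(A)=v(x_A)$. The mechanism is Algorithm \ref{alg} with $Q$ in place of $P$, also in
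the definition of $W$.

\subsection{Axioms and value}

Lemma \ref{lem:basic}(c) holds for $Q$. Deleting $S_i$ and removing $i$ from all
other sets gives the lower bound. Extending a solution for $C-i$ by $S_i=C$ gives the
upper bound. If $i$ is null, take $S_i=\{i\}$ and add $i$ to all other sets. Lemma
\ref{lem:basic}(d) holds because $Q_f$ is a minimum of nonnegative linear
combinations of values of $f$. In particular, \eqref{eq:marginal} holds for $Q$, and
the proofs of R1, R2, R4 and F4 in Theorem \ref{thm:axioms} apply unchanged.

For an additive game $a$, each player $i$ contributes $a_i$ through $i\in S_i$, and
each pair $\{i,j\}$ contributes at least $\min\{a_i,a_j\}$. The prefixes of the
increasing order attain this bound. Hence $Q_a=P_a$.

Define $a$ as in the proof of Theorem \ref{thm:value}(a). Diminishing returns give
$v(x_A\cup y_{A\cap T})\ge v(x_A)+a(A\cap T)$. Therefore
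$Q(x\cup y_T)\ge Q(x)+P_a(T)$. Also $c_i(\max\{x_i,y_i\})\le c_i(x_i)+c_i(y_i)$. If
$x$ maximizes $Q-c$ up to an error $\tau\ge0$, it follows that
$P_a(T)\le\sum_{i\in T}(c_i(y_i)+\tau)$ for all $T$. By Lemma \ref{lem:harmonic},
\begin{equation}\label{eq:approx}
 v(x)\ge v(y)-h(y)-H_n\tau .
\end{equation}
The exact mechanism is the case $\tau=0$.

\subsection{Computation}

We use two standard facts. For submodular $f$, the least value of $\Ex f(S)$ with
prescribed marginals is the Lov\'asz extension of $f$, which is convex and computable
from $n$ values of $f$ \cite{lovasz}. A Lipschitz convex function on a unit cube,
given by an oracle for approximate evaluation, can be minimized to within $\tau$ in
time polynomial in the dimension and in the logarithms of the Lipschitz constant and
of $1/\tau$ \cite[Section 4.3]{gls}.

For fixed $x$, the game $f(A)=v(x_A)$ is submodular. So $Q(x)$ is the minimum of a sum
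of $n$ Lov\'asz extensions over $\binom n2$ probabilities, and can be evaluated to any
precision in polynomial time. As a function of $x$, it is a minimum of the concave,
$n\Lambda$-Lipschitz functions $\sum_i\Ex\,v(x_{S_i})$. Hence $Q-c$ is concave and
Lipschitz. We can thus compute, in polynomial time, a $\tau$-optimal plan $x$ and
approximations within $\tau$ of $W(C)$ and of every $W(C-i)$.

Use these approximations in line 5, and move the result to the nearest point of
$[v(x_{\{i\}}),v(x)]$. Then R1 holds exactly. By the proofs of R1 and R2, the number
$c_i(x_i)+W(C)-W(C-i)$ lies in $[v(x_{\{i\}}),v(x)+\tau]$. The computed reward is
therefore within $5\tau$ of it. Truthful utilities are thus within $5\tau$ of
$W(C)-W(C-i)$, so R2 holds up to $5\tau$ and F4 up to $20\tau$.

If a report by $i$ leads to $x'$, her reward is at most
$Q(x')-\sum_{j\ne i}c_j(x'_j)-W(C-i)+6\tau$. Her true utility is then at most
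$W(C)-W(C-i)+6\tau$, so R4 holds up to $11\tau$. Together with \eqref{eq:approx}, the
choice $\tau=\delta/(20n)$ completes the proof. \qed

\end{document}
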